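# Convergence of Iterative α-(de)Blending: a Short Proof and a Missing Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitz, Belcour and Chambon state that stochastic and deterministic iterative α-(de)blending have the same limit for all Riemann-integrable densities of finite variance. We show that this is false in general. It fails for a pair of positive continuous densities on $\mathbb R^3$, on a set of starting points of positive probability. The missing hypothesis is that the limiting ODE be well posed. With this hypothesis added, we prove the theorem in half a page, for both algorithms at once and on the whole interval $[0,1]$. We also prove that the hypothesis holds almost surely for every Lipschitz source, and for every source of bounded variation when the target has bounded support.

## 1 Introduction

Iterative α-(de)Blending (IADB) [Heitz et al. 2023] moves a sample from a density $p_0$ to a density $p_1$ in $T$ steps. Its stochastic version follows a random posterior direction at each step, and its deterministic version follows the mean direction. The main theorem of that paper asserts that, from the same starting point, the two versions have the same limit as $T\to\infty$. The mean direction is also the velocity of rectified flow [Liu et al. 2023].

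*The original argument compares derivatives...* Heitz et al. subdivide a step, take a double limit, and obtain the same derivative for both algorithms. They conclude that the trajectories agree. This inference requires the ODE to have a unique solution, which they do not establish.

*...and later arguments use a Lipschitz velocity.* Shaul et al. [2025, Appendix C] justify the derivative calculation for a Lipschitz velocity, over a vanishing time interval. Dolga et al. [2026] compare the two chains for a Gaussian source and a finitely supported target, with a separate analysis near the final time. These are the closest proofs that we know.

*Does the full statement have a simple proof?* It has no proof, because it is false. We therefore do not prove the theorem as printed. We refute it and give a short proof of a corrected version.

- **A short proof.** Both algorithms converge to the solution of the ODE whenever it is well posed (Section 3). One maximal inequality and one compactness step suffice. There is no double limit, Lipschitz estimate, or separate treatment of the final time.
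- **Checkable conditions.** Well-posedness holds almost surely for Gaussian and Gaussian-mixture sources with any admissible target. It also holds for uniform sources on convex bodies when the target has bounded support (Section 4).
- **A counterexample.** The original hypotheses are insufficient, even if a null set of starting points is discarded (Section 5). The positive results do not depend on this construction.

## 2 Deblending as a Velocity

*Standing hypotheses.* The densities $p_0,p_1$ on $\mathbb R^d$ have finite variance and are Riemann integrable, by which we mean bounded and almost everywhere continuous. Let $X_0\sim p_0$ and $X_1\sim p_1$ be independent, and put
$$X_\alpha=(1-\alpha)X_0+\alpha X_1,\qquad W=X_1-X_0 .$$

*Definition of the velocity.* The pair $(X_\alpha,W)$ has density $p_0(x-\alpha w)\,p_1(x+(1-\alpha)w)$. Normalizing it in $w$ gives the *posterior* of $W$ at $(\alpha,x)$. We write $[g](\alpha,x)$ for the integral of $g(w)$ against the unnormalized density. For $\alpha<1$, a change of variable gives
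$$[g](\alpha,x)=\frac1{(1-\alpha)^{d}}\,\mathbb E\left[g\Big(\frac{X_1-x}{1-\alpha}\Big)\,p_0\Big(\frac{x-\alpha X_1}{1-\alpha}\Big)\right].\tag{1}$$
The blended density is $p_\alpha=[1]$, and the *velocity* is the posterior mean $v=[w]/[1]$. We work on the relatively open set $\Omega\subset[0,1]\times\mathbb R^d$ of points near which $[1]$ is bounded away from zero.

**Lemma 1.** *If $g$ is continuous and $|g(w)|\le 1+|w|^2$, then $[g]$ is bounded on bounded sets and continuous where $0<\alpha<1$. Moreover, $(0,X_0)$ and $(1,X_1)$ lie in $\Omega$ almost surely.*

**Proof.** Since $p_0$ is bounded, (1) gives the bound for $\alpha\le1/2$. For $0<\alpha<1$, the argument of $p_0$ in (1) has a density, so it is almost surely a continuity point of $p_0$. Dominated convergence then gives continuity of $[g]$. It also gives continuity of $[1]$ at $(0,x)$ whenever $p_0$ is continuous at $x$, and $[1](0,x)=p_0(x)$. Exchanging the two densities gives the remaining claims. ∎

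In particular, the posterior second moment is bounded on compact subsets of $\Omega$, and $v$ is continuous on $\Omega$ for $0<\alpha<1$.

*Definition of a well-posed starting point.* A *trajectory* on $[0,a]$ is a continuous curve $\gamma$ whose graph lies in $\Omega$ and which satisfies
$$\gamma_\alpha=\gamma_0+\int_0^\alpha v(s,\gamma_s)\,ds\qquad(0\le\alpha\le a).$$
A point $x_0$ is *well posed* if it starts a trajectory $\gamma$ on $[0,1]$ and every trajectory from $x_0$ is a restriction of $\gamma$.

## 3 Convergence of Iterative α-(de)Blending

Let $\alpha_t=t/T$. Deblending at $\alpha_t$ and reblending at $\alpha_{t+1}$ is the update
$$x_{\alpha_{t+1}}=x_{\alpha_t}+w_t/T .$$

*Algorithm 1 (stochastic).* Draw $w_t$ from the posterior at $(\alpha_t,x_{\alpha_t})$.

*Algorithm 2 (deterministic).* Take $w_t=v(\alpha_t,x_{\alpha_t})$.

We interpolate linearly between grid times. Where the posterior is undefined we set $w_t=0$; this convention plays no role.

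**Theorem 1:** *convergence. Let $x_0$ be well posed, with trajectory $\gamma$. As $T\to\infty$,*
$$\sup_{0\le\alpha\le1}|x_\alpha-\gamma_\alpha|\longrightarrow0,$$
*in probability for Algorithm 1 and in the ordinary sense for Algorithm 2.*

**Proof.** Consider either algorithm. Take any $r>0$ small enough that the tube $K=\{(\alpha,x):|x-\gamma_\alpha|\le r\}$ lies in $\Omega$. Let $C^2$ bound the posterior second moment on $K$, so that $|v|\le C$ there. A run *exits* if $(\alpha_t,x_{\alpha_t})\notin K$ for some $t$. Let $S$ be the first such $t$, or $T$ if there is none.

Write $\underline s=\lfloor Ts\rfloor/T$. For $t\le S$ we have $x_{\alpha_t}=y_{\alpha_t}+M_t$, where
$$y_\alpha=x_0+\int_0^{\min(\alpha,\alpha_S)}v(\underline s,x_{\underline s})\,ds,
\qquad
M_t=\frac1T\sum_{i<\min(t,S)}\big(w_i-v(\alpha_i,x_{\alpha_i})\big).\tag{2}$$

*The noise is small.* For Algorithm 2, $M=0$. For Algorithm 1, $M$ is a martingale with $\mathbb E|M_T|^2\le C^2/T$. By the Kolmogorov–Doob maximal inequality,
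$$\max_t|M_t|\le T^{-1/4}\tag{3}$$
with probability at least $1-C^2T^{-1/2}$.

*For large $T$, no run satisfying (3) exits.* Otherwise, choose such runs along a sequence $T\to\infty$. Their curves $y$ start at $x_0$ and are $C$-Lipschitz. By Arzelà–Ascoli, along a subsequence $y\to y^*$ uniformly and $\alpha_S\to a$.

By (3), $x_{\underline s}\to y^*_s$ for every $s<a$. Hence the graph of $y^*$ over $[0,a]$ lies in $K$, and dominated convergence in (2) shows that $y^*$ is a trajectory on $[0,a]$. Well-posedness gives $y^*_a=\gamma_a$. This contradicts
$$|y^*_a-\gamma_a|=\lim|x_{\alpha_S}-\gamma_{\alpha_S}|\ge r .$$

The probability of exiting therefore tends to zero. Since $r$ is arbitrarily small and $\gamma$ is uniformly continuous, the theorem follows. ∎

## 4 Densities for Which Convergence Holds

**Proposition.** *In addition to the standing hypotheses, assume one of the following:*

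- *(a) $p_0$ is Lipschitz;*
- *(b) $p_0$ has bounded variation, meaning that its distributional gradient $Dp_0$ is a finite measure, and $p_1$ has bounded support.*

*Then $p_0$-almost every $x_0$ is well posed. The common limit $x_0\mapsto\gamma_\alpha$ of the two algorithms transports $p_0$ to $p_\alpha$.*

We obtain the trajectories from Algorithm 1 itself. This step needs only the standing hypotheses.

**Lemma 2.** *Run Algorithm 1 from $x_0\sim p_0$. Along a subsequence, its paths converge in law to a random continuous curve $\Gamma$ with $\Gamma_\alpha\sim p_\alpha$ for all $\alpha$. Almost surely, $\Gamma$ is a trajectory on every interval $[0,a]$ over which its graph lies in $\Omega$.*

**Proof.** If $x_{\alpha_t}\sim p_{\alpha_t}$, then $(x_{\alpha_t},w_t)$ has the law of $(X_{\alpha_t},W)$. By induction, $x_\alpha\sim p_\alpha$ for all $\alpha$, and $\mathbb E\|\dot x\|_{L^2}^2=\mathbb E|W|^2$. Since $|x_\beta-x_\alpha|\le|\beta-\alpha|^{1/2}\|\dot x\|_{L^2}$, the path laws are tight.

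Use (2) without stopping, so that $\mathbb E|M_T|^2\le\mathbb E|W|^2/T$. By the theorems of Prokhorov and Skorokhod, a subsequence of the paths can be realized so as to converge uniformly, almost surely. Along a further subsequence, $\max_t|M_t|\to0$ almost surely. Dominated convergence in (2) proves the last claim. ∎

**Proof of the proposition.**

*Regularity.* Let $g(w)$ be $1$, $w$, or $\sqrt{1+|w|^2}$. For smooth $p_0$, differentiating (1) on a compact subset of $[0,1)\times\mathbb R^d$ gives
$$|\nabla_{\alpha,x}[g]|\le C+C\,\mathbb E\left[(1+|X_1|^2)\,\Big|\nabla p_0\Big(\frac{x-\alpha X_1}{1-\alpha}\Big)\Big|\right].$$
In case (a), the right side is bounded. In case (b), a change of variable bounds it by
$$C+C\alpha^{-d}\,|Dp_0|\big(B(x,C\alpha)\big).$$
By mollification, the resulting Lipschitz bounds also hold for nonsmooth $p_0$. In particular, $[g]$ is locally Lipschitz where $0<\alpha<1$.

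*Uniqueness.* For $p_0$-almost every $x_0$ we have $(0,x_0)\in\Omega$, so every trajectory from $x_0$ begins in a cone $|x-x_0|\le C\alpha$. On this cone, $v$ is Lipschitz in $x$, uniformly for small $\alpha>0$. In case (b), this uses the differentiation theorem for measures, which gives $|Dp_0|(B(x_0,r))=O(r^d)$ for almost every $x_0$. Grönwall's inequality yields uniqueness near $\alpha=0$. Local Lipschitz continuity extends it to $\alpha<1$, and continuity of the curves extends it to $\alpha=1$.

*Existence.* It remains to show that the graph of $\Gamma$ almost surely stays in $\Omega$. Its endpoints do by Lemma 1. For every $R$,
$$\mathbb E\int_0^1\frac{\mathbf 1\{|\Gamma_\alpha|\le R\}}{p_\alpha(\Gamma_\alpha)}\,d\alpha\le\operatorname{vol}B(0,R),$$
so $1/p_\alpha(\Gamma_\alpha)$ is almost surely integrable on $[0,1]$.

Suppose that the graph first leaves $\Omega$ at a time $\ell\in(0,1)$. Then $[1]$ vanishes at $(\ell,\Gamma_\ell)$, and so does $q=[\sqrt{1+|w|^2}]$. Jensen's inequality gives $q\ge p_\alpha\sqrt{1+|v|^2}$. Since $q$ is locally Lipschitz, for almost every $\alpha$ just before $\ell$,
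$$\Big|\frac{d}{d\alpha}\log q(\alpha,\Gamma_\alpha)\Big|\le\frac{C\sqrt{1+|v|^2}}{q}\le\frac{C}{p_\alpha(\Gamma_\alpha)} .$$
The right side is integrable, so $\log q$ cannot tend to $-\infty$, a contradiction. Thus $\Gamma$ is the unique trajectory from $\Gamma_0$, and $\Gamma_\alpha\sim p_\alpha$. ∎

## 5 Densities for Which Convergence Fails

*Failure at one point.* Let $p_0$ be the standard Gaussian on $\mathbb R$, let $p_1$ be uniform on $[-2,-1]\cup[1,2]$, and start at $x_0=0$. By symmetry, Algorithm 2 returns $0$ for every $T$. The last step of Algorithm 1 lands in the support of $p_1$. The two outputs are always at distance at least $1$.

*Failure with positive probability.* Since the algorithms draw $x_0\sim p_0$, a fair reading of the original theorem allows a null set of exceptions. That reading is false too.

**Theorem 2:** *non-convergence. There are bounded, positive, continuous densities $p_0,p_1$ on $\mathbb R^3$, with all moments finite, and a time $\alpha^*\in(0,1)$ with the following property. For a set of starting points of positive probability, the point $x_{\alpha^*}$ computed by Algorithm 1 does not converge in probability to any constant.*

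For a fixed starting point, any limit of Algorithm 2 is a constant. The two algorithms therefore have no common limit on this set.

**Proof.** Appendix A gives the construction and the full proof. The idea is to add small oscillations to both densities, arranged so that the $n$-th pair acts only during a short time window. There it produces a shear, which amplifies the displacement left by the preceding, finer shear. Infinitely many windows accumulate just after $\alpha=1/2$, and the position at $\alpha=1/2$ does not determine the outcome.

## 6 Discussion

*What survives of the original argument.* The derivative calculation of Heitz et al. needs no additional hypothesis at a point $(\alpha,x)\in\Omega$ with $0<\alpha<1$. Take $N$ steps of size $\Delta/N$ from there, and stop (2) on leaving a compact neighborhood in $\Omega$. Then $\max|M|/\Delta\to0$ in probability as $N\to\infty$. For small $\Delta$, the run stays within $O(\Delta)$ of $x$ with probability tending to one. By continuity, its difference quotient tends in probability to $v(\alpha,x)$ as $N\to\infty$ and then $\Delta\to0$. What fails is the passage from equal derivatives to equal trajectories.

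*Origin of the tools.* Splitting a chain into drift and martingale is the classical fluid-limit method [Kurtz 1970; Darling and Norris 2008]. The compactness step is Peano's, as used in stochastic approximation by Kushner and Clark [1978]. Lemma 2 is a version of the superposition principle [Ambrosio et al. 2008, Theorem 8.2.1]. The logarithmic estimate in Section 4 adapts the proof that Bohmian trajectories avoid the zeros of the wave function [Berndl et al. 1995].

*Well-posedness of rectified flow.* Existence and uniqueness are known for Gaussian sources; see, for instance, Pierret et al. [2026, Appendix A]. Mena et al. [2025] treat regular log-concave densities and regular densities on convex domains. Chambolle and Hertrich [2026] note that well-posedness can fail for independent endpoints, and use superposition to define a weak replacement for the flow.

*Rough velocity fields.* Non-uniqueness caused by finer and finer motions accumulating at one time is a known mechanism [Depauw 2003]. Alternating shears are used by Colombo et al. [2022] and by Hess-Childs and Rowan [2026]. Pappalettera [2023] studies measure-preserving selection of trajectories. Our addition is to realize this mechanism as the posterior mean velocity of two independent samples with positive continuous densities.

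*Limitations.* Our counterexample is three-dimensional and, like a Gaussian, has unbounded support. Beyond the proposition, we do not settle the almost-everywhere statement for $d\le2$ or for two densities of bounded support.

## 7 Conclusion

Riemann integrability and finite variance make the noise in IADB average out, but they do not force a deterministic limit. Once the ODE is well posed, a single short argument proves convergence of both algorithms. This covers Gaussian sources with all admissible targets, and the usual uniform sources with targets of bounded support.

## Appendix A: Proof of Theorem 2

### A.1 The densities

Let $\phi$ be the standard Gaussian density on $\mathbb R$. Fix a positive, even Schwartz density $\rho$ whose Fourier transform is supported in $[-1,1]$. For example, normalize $g^2*\phi$, where $g\ne0$ is real and even with $\hat g\in C_c^\infty(-\frac12,\frac12)$. Put $\mu=\phi\otimes\phi\otimes\rho$.

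Below, $C$ and the constants in $O(\cdot)$ depend only on $\rho$, and $n_0$ is a sufficiently large integer. Let $u_n=e_1$ for odd $n$ and $u_n=e_2$ for even $n$. Set
$$N_n=2^{n^3},\quad L_n=2^{n^2},\quad D_n=\frac{2^n}{N_{n-1}},\quad \tau_n=\frac\pi4+\frac4{L_n},\quad I_n=\Big[\tau_n-\frac3{L_n},\ \tau_n+\frac3{L_n}\Big].$$
For $n\ge n_0$ we have $L_n^2D_n\le1$, and the windows $I_n$ are disjoint subsets of $(\pi/4,\pi/3)$. Windows of larger index come earlier.

Define $\eta_n>0$ and $\beta_n\in\mathbb R$ by
$$\tfrac12\eta_n^2\,(1-2iN_n)^{-1/2}=L_nD_n\,e^{i\beta_n}.$$
Then $\log_2\eta_n=-n^3/4+O(n^2)$, so $\sum_{n\ge n_0}\eta_n\le\frac12$. Let $p_0=\mu f_0$ and $p_1=\mu f_1$, where
$$\begin{aligned}
f_0(x)&=1+\sum_{n\ge n_0}\eta_n\cos\big(N_n(u_n\cdot x)^2+L_n(e_3\cdot x)\cos\tau_n-(u_{n-1}\cdot x)\sin\tau_n\big),\\
f_1(x)&=1+\sum_{n\ge n_0}\eta_n\cos\big(N_n(u_n\cdot x)^2+L_n(e_3\cdot x)\sin\tau_n+(u_{n-1}\cdot x)\cos\tau_n\big).
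\end{aligned}$$
Each cosine integrates to zero against $\mu$, because its frequency in the third coordinate lies outside the support of $\hat\rho$. Hence $p_0,p_1$ are continuous probability densities between $\mu/2$ and $3\mu/2$. By (1) and its mirror image, $[1]$ is everywhere continuous and positive, so $\Omega=[0,1]\times\mathbb R^3$.

### A.2 The velocity

*Rotated coordinates.* Write $(1-\alpha,\alpha)=r(\cos\tau,\sin\tau)$ with $r>0$, and put
$$Z_\tau=X_0\cos\tau+X_1\sin\tau,\qquad V=-X_0\sin\tau+X_1\cos\tau .$$
Differentiating $X_\alpha=rZ_\tau$ in $\alpha$ gives $W=r'Z_\tau+r\tau'V$. So if $\gamma$ is a trajectory, $z(\tau)=\gamma_\alpha/r$ solves
$$\frac{dz}{d\tau}=b(\tau,z):=\mathbb E[V\mid Z_\tau=z].$$

Let $\mathbb E_{\tau,z}$ denote conditional expectation given $Z_\tau=z$ when $X_0,X_1$ are instead independent with density $\mu$. Then $b=J/P$, where
$$P=\mathbb E_{\tau,z}[f_0(X_0)f_1(X_1)]\ge\tfrac14,\qquad J=\mathbb E_{\tau,z}[Vf_0(X_0)f_1(X_1)] .$$
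Under $\mathbb E_{\tau,z}$, the coordinates of $V$ are independent. The first two are standard Gaussian, and the third has density
$$k_{\tau,z_3}(w)\propto\rho(z_3\cos\tau-w\sin\tau)\,\rho(z_3\sin\tau+w\cos\tau).$$
Its characteristic function $\chi(\tau,z_3,\omega)$ is smooth in all variables. By the choice of $\rho$, it vanishes for $|\omega|\ge2$. At $\tau=\pi/4$, the density $k$ is even.

*Which terms survive.* Substitute $X_0=z\cos\tau-V\sin\tau$ and $X_1=z\sin\tau+V\cos\tau$, and expand $f_0f_1$ as an absolutely convergent sum of complex exponentials. Consider a term whose frequencies in the third coordinates of $X_0,X_1$ are $\lambda,\lambda'$. Its contributions to $P$ and $J$ contain a factor $\chi$ or $\partial_\omega\chi$, evaluated at
$$\omega=\lambda'\cos\tau-\lambda\sin\tau .$$

Call the term *matched* if $(\lambda,\lambda')=\pm L_n(\cos\tau_n,\sin\tau_n)$. In this case $|\omega|=L_n|\sin(\tau-\tau_n)|$, so it contributes only in the interior of $I_n$. Every other nonconstant term with largest index $n$ satisfies
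$$|\omega|\ge\tfrac12L_n\min(\sin\tau,\cos\tau)-L_{n-1}.$$
Since $L_n/L_{n-1}\to\infty$, we obtain two facts.

- **(F1)** On each interval $[\varepsilon,\pi/4]$ with $\varepsilon>0$, only finitely many terms contribute, so $b$ is smooth there. By backward uniqueness and continuity, $z(0)$ is a measurable function of $z(\pi/4)$.
- **(F2)** On $[\pi/4,\pi/3]$, only the constant term and the matched terms contribute. Outside the interiors of the windows, $P=1$ and $b_1=b_2=0$.

*Inside a window.* Let $\tau\in I_n$ and $s=\tau-\tau_n$. The matched terms add up to $\frac12\eta_n^2$ times the cosine of
$$N_n\big((u_n\cdot z)^2+(u_n\cdot V)^2\big)+L_n(z_3\cos s-V_3\sin s)+(u_{n-1}\cdot z)\sin s+(u_{n-1}\cdot V)\cos s .$$
For a standard Gaussian $G$, we have
$$\mathbb Ee^{iNG^2}=(1-2iN)^{-1/2},\quad \mathbb E[Ge^{iNG^2}]=0,\quad \mathbb Ee^{iaG}=e^{-a^2/2},\quad \mathbb E[Ge^{iaG}]=iae^{-a^2/2}.$$
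It follows that
$$P=1+\operatorname{Re}B,\qquad u_n\cdot J=0,\qquad u_{n-1}\cdot J=-\cos s\,\operatorname{Im}B,\tag{4}$$
where
$$B=L_nD_n\,e^{-(\cos s)^2/2}\,\chi(\tau,z_3,-L_n\sin s)\;e^{i\left(N_n(u_n\cdot z)^2+L_nz_3\cos s+(u_{n-1}\cdot z)\sin s+\beta_n\right)} .$$

For $z\in[0,3]^3$, the matched terms contribute $O(L_nD_n)$ to $J$, and $L_nD_n\le1/L_n\le\tau-\pi/4$ on $I_n$. The constant term contributes $\mathbb E_{\tau,z}V$, which is smooth and vanishes at $\tau=\pi/4$. Therefore
$$|b(\tau,z)|=O(\tau-\pi/4)\qquad\text{on }[\pi/4,\pi/3]\times[0,3]^3.\tag{5}$$

### A.3 A recursion for the phases

By (4), along any trajectory the coordinate $u_n\cdot z$ has a constant value $q_n$ during $I_n$. Put $\theta_n=N_nq_n^2$.

Fix $m>n_0$, let $\zeta$ be the position at the start of $I_m$, and suppose that $\zeta\in Q=[1,2]^3$. By (5), the trajectory stays in $[0,3]^3$ until the end of $I_{n_0}$, and $z=\zeta+O(L_n^{-2})$ on $I_n$ for $n_0\le n\le m$. On such a window, (4) gives
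$$u_{n-1}\cdot b=-L_nD_n\Big(e^{-1/2}\,\chi(\tfrac\pi4,\zeta_3,-L_ns)\,\sin(\theta_n+L_n\zeta_3+\beta_n)+O(1/L_n)\Big).$$
Here we used that $\chi$ is real at $\tau=\pi/4$.

Put $c(y)=2\pi e^{-1/2}k_{\pi/4,y}(0)$, a smooth positive function. We integrate over $I_n$ by Fourier inversion. The earlier windows move the first two coordinates by $O(\sum_{j>n}D_j)=O(D_n/L_n)$, and these coordinates do not move between windows. For $n_0<n\le m$, we get
$$q_{n-1}=u_{n-1}\cdot\zeta-D_n\,c(\zeta_3)\sin(\theta_n+L_n\zeta_3+\beta_n)+O(D_n/L_n).$$
Squaring and multiplying by $N_{n-1}$ yields $\theta_{n-1}=F_n(\zeta,\theta_n)+O(2^n/L_n)$, where
$$F_n(\zeta,\theta)=N_{n-1}(u_{n-1}\cdot\zeta)^2-2^{n+1}(u_{n-1}\cdot\zeta)\,c(\zeta_3)\sin(\theta+L_n\zeta_3+\beta_n).$$
The map $F_n$ is $C2^n$-Lipschitz in $\theta$ and $CN_{n-1}$-Lipschitz in $\zeta\in Q$. We need three properties of the composition
$$H_m(\zeta,\cdot)=F_{n_0+1}(\zeta,\cdot)\circ\dots\circ F_m(\zeta,\cdot).$$

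*It approximates the last phase.* Propagating the errors through the Lipschitz constants gives, for $n_0$ large,
$$|\theta_{n_0}-H_m(\zeta,\theta_m)|\le\sum_{n>n_0}C^n\,2^{n(n+1)/2-n^2}\le\tfrac14 .\tag{6}$$

*It varies slowly in $\zeta$.* As $m\to\infty$, its Lipschitz constant in $\zeta\in Q$ is at most
$$m\,C^m\,2^{m(m+1)/2}N_{m-1}=o(N_m).\tag{7}$$

*It nearly preserves the uniform law on the circle.* If $\theta$ is uniform and $R$ is large, $R\sin\theta$ has density $1/(\pi\sqrt{R^2-y^2})$ on $(-R,R)$. The part within $4\pi$ of the endpoints has mass $O(R^{-1/2})$, and the remaining part is a function of variation $O(R^{-1/2})$. Translating the density by at most $2\pi$ therefore changes it by $O(R^{-1/2})$ in $L^1$.

An independent uniform translation in $[0,2\pi]$ makes the law exactly uniform modulo $2\pi$. So $R\sin\theta$ modulo $2\pi$ is within $O(R^{-1/2})$ of uniform in total variation. For $F_n(\zeta,\cdot)$, the amplitude $R$ is at least a constant times $2^n$. Applying a map cannot increase total variation distance, so the errors add under composition. For $n_0$ large and all $\zeta\in Q$,
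$$\Big|\frac1{2\pi}\int_0^{2\pi}e^{iH_m(\zeta,\theta)}\,d\theta\Big|\le C\sum_{n>n_0}2^{-n/2}\le\tfrac14 .\tag{8}$$

### A.4 The limit is not deterministic

Now fix $n_0$. Take the random trajectory $\Gamma$ of Lemma 2 and write it as $z(\tau)$ in the rotated coordinates. Then $z(\tau)$ has the law of $Z_\tau$. By (F2), $P=1$ at the start of $I_m$. Hence $q_m=u_m\cdot\zeta$ is standard Gaussian and independent of the other two coordinates of $\zeta$.

Let $h:\mathbb R^3\to\mathbb C$ be continuous with $|h|\le\mathbf 1_Q$, and condition on those two other coordinates. Cut the range $[1,2]$ of $q_m$ into intervals on which $\theta_m=N_mq_m^2$ increases by $2\pi$. These intervals, and the one leftover piece, have length $O(1/N_m)$.

On each full interval, the conditional law of $\theta_m$ is within $O(1/N_m)$ of uniform in total variation. By (7), freezing $\zeta$ on that interval, both in $h$ and in the first argument of $H_m$, causes an error that is uniformly $o(1)$ as $m\to\infty$. Thus (6) and (8) give
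$$\big|\mathbb E[h(\zeta)e^{i\theta_{n_0}}]\big|\le\tfrac12\,\mathbb P(\zeta\in Q)+o(1).$$
As $m\to\infty$, $\zeta$ tends almost surely to $z^*=z(\pi/4)$, which has a positive density. Therefore
$$\big|\mathbb E[h(z^*)e^{i\theta_{n_0}}]\big|\le\tfrac12\,\mathbb P(z^*\in Q).\tag{9}$$
By approximation in $L^1$, (9) holds for every measurable $h$ with $|h|\le\mathbf 1_Q$.

Let $\alpha^*$ correspond to $\tau_{n_0}$. Suppose that, for almost every $x_0$, the point $x_{\alpha^*}$ of Algorithm 1 converges in probability to a constant $\Phi(x_0)$. Then $\Gamma_{\alpha^*}=\Phi(\Gamma_0)$ almost surely. So $\theta_{n_0}$ is a measurable function of $\Gamma_0=z(0)$, and by (F1) it is a measurable function of $z^*$. Taking $h(z^*)=\mathbf 1_Q(z^*)e^{-i\theta_{n_0}}$ in (9) gives
$$0<\mathbb P(z^*\in Q)\le\tfrac12\,\mathbb P(z^*\in Q),$$
a contradiction. ∎
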